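\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Largest Controllable Subnetworks of Structured Linear Systems with Free Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a network cannot be controlled from its input nodes, one can disconnect nodes until the remainder is controllable. The largest number of nodes that can be kept is the graph controllability index (GCI). We ask whether the GCI equals the dimension of the controllable subspace. We consider systems $F\dot{\mathbf{x}}=A\mathbf{x}+B\mathbf{u}$ with $n$ nodes in which $F$ is a diagonal matrix of free parameters, $A$ may have both fixed and free entries, and each input drives one node. We prove equality, with a polynomial-time construction, whenever $A$ has a property that we call weak reciprocity. Symmetric, dissipative, and compartmental matrices have this property, as do networks of free parameters whose one-way links all start at nodes with self-loops. For arbitrary $A$, we show that the GCI need not be submodular, contrary to an earlier claim, but is always fractionally subadditive. We also give a sharp lower bound on the GCI in terms of the codimension of the controllable subspace. If deleting $\tau$ given nodes makes $A$ weakly reciprocal, we select $k$ inputs that approximate the optimal trade-off between the GCI and a nonnegative monotone submodular metric within a factor $(1-1/e)k/(k+\tau)$. Finally, once one-way links may start at nodes without self-loops, the GCI is NP-hard to approximate within $n^{1-\epsilon}$, even in strongly connected networks of free parameters.
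\end{abstract}

\section{Introduction}
\label{sec:intro}
Large networks are often operated with fewer input nodes than controllability requires. There are two natural measures of how much of such a network is under control. The first is the dimension $d(S)$ of the subspace that can be reached from the input set $S$. The Kalman decomposition produces a controllable system of this order, but its equations need not describe any part of the original network. The second is the number $c(S)$ of nodes in the largest subnetwork that is controllable on its own. This subnetwork is obtained by removing components, and it retains the original states and links.

The function $c$ is the \emph{graph controllability index} (GCI) studied by Clark, Alomair, Bushnell, and Poovendran \cite{clark2014input,clark2017survey}, who proposed selecting inputs by trading it off against a performance metric. It is stated in \cite[Section 4.3]{clark2014input} that, in a strongly connected network, $c$ is a constant plus a matroid rank function. The definition through induced subgraphs is explicit in \cite{clark2017survey}, where $c$ is again stated to be submodular. Elsewhere, $d$ has been described informally as the size of a largest cactus \cite{liu2016principles}, which would identify the two measures.

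The measures are different, because deleting nodes to restore the rank condition for controllability may cut other nodes off from the inputs. This suggests a question that, to our knowledge, has not been posed: \emph{in which networks can the uncontrollable dimensions be removed by deleting one node for each, and how much is lost in the others?}

\subsection{Our Contributions}
We study this question for systems $F\dot{\mathbf{x}}=A\mathbf{x}+B\mathbf{u}$ in which $F$ is a diagonal matrix of free parameters and each input drives one node.

Our main positive result is that $c=d$ when $A$ is \emph{weakly reciprocal}, meaning that, in $A$ and in all its Schur complements, every one-way link starts at a node with a self-loop (Theorem \ref{thm:main}). A largest controllable subnetwork can then be found in polynomial time. The class contains all symmetric, dissipative, and compartmental matrices, with no genericity assumption on their entries. In strongly connected networks of this class, the matroid description of \cite{clark2014input} holds for nonempty input sets.

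For arbitrary $A$, we give a strongly connected eight-node network in which $c$ is not submodular, and we prove that $c$ is nevertheless always fractionally subadditive (Theorem \ref{thm:xos}). If every node is reachable from the inputs and the controllable subspace has codimension $\delta$, then the network is a union of $\delta+1$ controllable subnetworks. The resulting lower bound on $c$ is sharp (Theorem \ref{thm:codim}).

We combine these results to select inputs. Given $\tau$ nodes whose deletion makes $A$ weakly reciprocal, we approximate the trade-off problem of \cite{clark2014input} with $k$ inputs within a factor $(1-1/e)k/(k+\tau)$ (Theorem \ref{thm:tradeoff}).

Finally, for networks of free parameters, we determine which types of links make the problem hard. Two-way links, and one-way links that start at a node with a self-loop, give weakly reciprocal systems. Two types of one-way links remain, and admitting either makes $c$ NP-hard to approximate within $n^{1-\epsilon}$ (Theorem \ref{thm:hard}). In general, computing $c$ exactly is NP-hard already for $\delta=1$ (Theorem \ref{thm:hyperplane}).

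\subsection{Related Work}
Lin \cite{lin1974} characterized structural controllability for matrices of free parameters, and Hosoe \cite{hosoe1980} determined $d(S)$ in that model. Murota \cite{murota1987,murota2000} treated descriptor systems with fixed and free entries. Our Lemma \ref{lem:dimension} is a weighted form of Hosoe's formula, proved by determinant methods in the manner of Murota, and we use it only as a tool. Submodularity of $d$ was observed in \cite{summers2016}. For networks of free parameters, fractional subadditivity of $c$ can also be deduced from the classical decomposition into disjoint cacti \cite{lin1974,mayeda1981}. That argument does not cover fixed entries, which can cancel.

Lo Iudice, Sorrentino, and Garofalo \cite{loiudice2019} compared the Kalman decomposition with decompositions into sets of nodes. They showed that $d(S)$ node states can always be steered while the other nodes remain connected. Zhang and Zhou \cite{zhang2018} studied gaining controllability by adding links and losing it by deleting links or actuators. Terasaki and Sato \cite{terasaki2020} proved that minimum dedicated input selection is NP-hard for structured descriptor systems. These works do not consider deleting nodes to gain controllability.

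The closest precedents for Theorem \ref{thm:main} are in graph theory. Every connected graph has a maximum matching whose vertices induce a connected subgraph \cite{goddard2005}. Wang and Guo \cite{wang2019} proved that a connected graph with adjacency rank $r$ has a connected nonsingular induced subgraph of order $r$. Our theorem carries this phenomenon to nonsymmetric matrices, directed reachability, and arbitrary input sets. Its algorithm uses pivots of order one and two, as in symmetric indefinite factorization \cite{bunch1971}. Our inapproximability proof amplifies the two disjoint paths problem \cite{fortune1980} along a tree, an idea used for longest paths by Bj\"orklund, Husfeldt, and Khanna \cite{bjorklund2004}.

\subsection{Organization}
Section \ref{sec:prelim} gives the model and background. Section \ref{sec:general} treats arbitrary networks, and Section \ref{sec:reciprocal} treats weakly reciprocal networks and input selection. Section \ref{sec:cases} identifies classes of weakly reciprocal systems. Section \ref{sec:hard} contains the hardness results, and Section \ref{sec:conclusion} our conclusions.

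\section{Model and Preliminaries}
\label{sec:prelim}
This section introduces the system, recalls the facts on matrices and set functions that we need, and defines the measures of controllability.

\subsection{System Model}
Let $V=\{1,\ldots,n\}$ be the set of nodes, and let $S\subseteq V$ be the set of inputs. We consider
\begin{equation}
\label{eq:system}
F\dot{\mathbf{x}}=A\mathbf{x}+B_S\mathbf{u},\qquad F=\diag(t_1,\ldots,t_n),
\end{equation}
where $B_S$ has the unit vectors $\mathbf{e}_s$, $s\in S$, as its columns. The time scales $t_v$ are independent free parameters, such as masses or capacitances. The entries of $A$ lie in the field $\mathbb{K}$ of real rational functions of a separate, possibly empty, list of parameters. Ranks, dimensions, and controllability are understood generically, that is, for almost all values of all parameters.

The main example is a \emph{mixed matrix} $A=Q_A+T_A$, where $Q_A$ is fixed and the nonzero entries of $T_A$ are independent parameters. If $Q_A=0$, we call the network \emph{free}. The matrix $F$ can then be absorbed into $A$ and $\mathbf{u}$, which gives the usual model of structural controllability.

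Our algorithms access $A$ only through ranks of submatrices, and we count each rank evaluation as one step. For mixed matrices with rational $Q_A$, these ranks are computable in polynomial time \cite{murota2000}.

We write $A[I,J]$ for the submatrix with rows $I$ and columns $J$, and set $A[I]=A[I,I]$. The empty matrix is nonsingular. We abbreviate $I\cup\{x\}$ and $I\setminus\{x\}$ by $I+x$ and $I-x$. The graph $G=G(A)$ has a link $x\to y$ when $A_{yx}\neq0$. The link is a \emph{loop} if $x=y$, and is \emph{one-way} if $A_{xy}=0$. Paths do not repeat nodes, and loops count as cycles. The set of nodes reachable from $S$, including $S$, is $R(S)$.

\subsection{Schur Complements and Set Functions}
If $A[W]$ is nonsingular and $X=V\setminus W$, the \emph{Schur complement} is $A/W=A[X]-A[X,W]A[W]^{-1}A[W,X]$. For $I,J\subseteq X$, it satisfies
\begin{equation}
\label{eq:schur}
\rank A[I\cup W,J\cup W]=|W|+\rank\,(A/W)[I,J].
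\end{equation}

\begin{lemma}
\label{lem:paths}
(i) If $x\to y$ is a link of $G(A/W)$, then $G$ has a walk from $x$ to $y$ whose interior nodes lie in $W$. (ii) If $v_0,\ldots,v_\ell$ is a shortest path between its endpoints in an induced subgraph of $G$, then $A[\{v_1,\ldots,v_\ell\},\{v_0,\ldots,v_{\ell-1}\}]$ is nonsingular.
\end{lemma}

\begin{proof}
Part (i) holds because $A[W]^{-1}$ is a polynomial in $A[W]$. In (ii), there is no link $v_j\to v_i$ with $i>j+1$, so the matrix is triangular with nonzero diagonal.
\end{proof}

A set function $\phi$ is \emph{submodular} if $\phi(T+v)-\phi(T)\geq\phi(S+v)-\phi(S)$ whenever $T\subseteq S$ and $v\notin S$. Let $\phi$ be monotone and submodular. Add the elements of a set $S$ one at a time, and let $\alpha_s\geq0$ be the increment of $\phi$ when $s$ is added. Submodularity gives
\begin{equation}
\label{eq:increments}
\phi(T)\geq\phi(\emptyset)+\sum_{s\in T}\alpha_s\quad\mbox{for all $T\subseteq S$, with equality for $T=S$.}
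\end{equation}
A set function is \emph{fractionally subadditive} if it is a pointwise maximum of nonnegative additive functions \cite{feige2009}.

\subsection{Measures of Controllability}
We now define the subnetworks of interest.

\begin{definition}
Let $S\subseteq U\subseteq V$. The set $U$ is \emph{$S$-accessible} if each of its nodes is reachable from $S$ in the induced subgraph $G[U]$. It is \emph{$S$-independent} if $A[U\setminus S,U]$ has full row rank. It is \emph{$S$-controllable} if the system with matrices $F[U]$, $A[U]$ and input set $S$ is controllable.
\end{definition}

In a free network, $U$ is $S$-independent exactly when the nodes of $U\setminus S$ can be assigned distinct in-neighbors in $U$. Likewise, $A[U]$ is nonsingular exactly when $U$ can be partitioned into cycles.

The GCI $c(S)$ is the maximum size of an $S$-controllable set, and $d(S)$ is the dimension of the controllable subspace of (\ref{eq:system}). For positive integer weights $\omega_v$, we write $\omega(U)=\sum_{v\in U}\omega_v$ and define
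\begin{equation}
\label{eq:domega}
d_\omega(S)=\max\{\omega(U): S\subseteq U\subseteq R(S),\ U\mbox{ is $S$-independent}\}.
\end{equation}

\begin{lemma}
\label{lem:dimension}
The function $d_\omega$ is monotone and submodular, and a maximizer in (\ref{eq:domega}) can be found in polynomial time. If all weights equal one, then $d_\omega=d$.
\end{lemma}

We defer the proof to the appendix. Applying the lemma to $A[U]$ gives the familiar criterion that \emph{$U$ is $S$-controllable if and only if it is $S$-accessible and $S$-independent}. In particular, if $U$ is $S$-controllable then $U+v$ is $(S+v)$-controllable, so $c$ is monotone. With $R=R(S)$, we also obtain
\begin{equation}
\label{eq:chain}
c(S)\leq d(S)\leq r(S):=|S|+\rank A[R\setminus S,R].
\end{equation}

Free time scales are needed even for the first inequality. If $F=I$ and $A$ is the adjacency matrix of an undirected five-cycle, then one input controls at most three dimensions, since $A$ has three distinct eigenvalues. Deleting a neighbor of the input leaves a controllable path on four nodes.

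The next lemma extracts a controllable set from an independent one.

\begin{lemma}
\label{lem:split}
Let $U$ be $S$-independent, and let $U_0$ be the set of nodes reachable from $S$ in $G[U]$. Then $U_0$ is $S$-controllable and $A[U\setminus U_0]$ is nonsingular.
\end{lemma}

\begin{proof}
Let $C=U\setminus U_0$. The rows of $A[C,U]$ are independent and $A[C,U_0]=0$, so $A[C]$ is nonsingular. Eliminating with these rows gives $\rank A[U\setminus S,U]=|C|+\rank A[U_0\setminus S,U_0]$. Hence $U_0$ is $S$-independent, and it is $S$-accessible by definition.
\end{proof}

\section{Controllable Subnetworks in Arbitrary Networks}
\label{sec:general}
In this section, $A$ is unrestricted. We first study $c$ as a function of the input set, and then bound it in terms of $d$.

\subsection{Dependence on the Input Set}
Strong connectivity does not give diminishing returns.

\begin{lemma}
\label{lem:counter}
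There is a strongly connected free network on eight nodes whose GCI is not submodular, even on nonempty input sets.
\end{lemma}

\begin{proof}
Take nodes $s,v_1,\ldots,v_4,w_1,w_2,w_3$, with loops at the $w_j$ only. The other links are $s\to v_i$ for all $i$, the links $v_j\to w_j\to s$ for $j=1,2,3$, and $v_4\to w_1$, $v_4\to w_2$. Each $v_i$ has $s$ as its only in-neighbor, so a controllable set contains at most one $v_i$ that is not an input. It can contain $w_j$ exactly when it contains some $v_i$ that links to $w_j$. Therefore
\[
c(\{s\})=4,\qquad c(\{s,v_1\})=c(\{s,v_2\})=5,\qquad c(\{s,v_1,v_2\})=7.
\]
The gain from $v_2$ rises from one to two when $v_1$ becomes an input.
\end{proof}

Thus the statement in \cite[Section 4.3]{clark2014input} needs a further hypothesis. The argument there tests only a rank condition, whereas an induced subgraph of a strongly connected graph need not be accessible. The following theorem shows that $c$ still has a submodular lower bound that is tight at any prescribed input set.

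\begin{theorem}
\label{thm:xos}
Given an $S$-controllable set $U$, there is a monotone submodular function $g$ on the subsets of $S$ with $g(\emptyset)=0$, $g(S)=|U|$, and $g\leq c$. For each $T\subseteq S$, the value $g(T)$ and a $T$-controllable set of size at least $g(T)$ can be computed in polynomial time. Consequently, $c$ is fractionally subadditive.
\end{theorem}

\begin{proof}
Let $A_0$ be $A[U]$ with the rows in $S$ replaced by zero. The set $U$ is still $S$-controllable for $A_0$. Start with $W=\emptyset$. While $G(A_0/W)$ contains a cycle, add the nodes of a shortest cycle to $W$. A shortest cycle induces no other links, so its principal submatrix is nonsingular. By (\ref{eq:schur}), $A_0[W]$ remains nonsingular, and in particular $W\cap S=\emptyset$. At termination, the matrix $A'=A_0/W$ on $X=U\setminus W$ has an acyclic graph.

For $w\in W$, choose a path from $S$ to $w$ in $G(A_0)$, and let $\pi(w)$ be its last node in $X$. Give $x\in X$ the weight $\omega_x=1+|\pi^{-1}(x)|$, and let $g$ be the function $d_\omega$ of the matrix $A'$, restricted to subsets of $S$. It is monotone, submodular, and computable in polynomial time by Lemma \ref{lem:dimension}, and $g(\emptyset)=0$.

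If $Y$ is $T$-independent for $A'$, then each node of $Y\setminus T$ has an in-neighbor in $Y$. Since $G(A')$ is acyclic, $Y$ is then $T$-accessible for $A'$. By (\ref{eq:schur}), $X$ is $S$-independent for $A'$. It is therefore feasible in (\ref{eq:domega}), and $g(S)=\omega(X)=|U|$.

Now let $Y$ attain $g(T)$. By (\ref{eq:schur}), $Y\cup W$ is $T$-independent for $A_0$. Let $U_0$ be the set reachable from $T$ in $G(A_0)[Y\cup W]$. It contains $Y$ by Lemma \ref{lem:paths}(i), and hence also $\pi^{-1}(Y)$. Thus $|U_0|\geq g(T)$. By Lemma \ref{lem:split}, $U_0$ is $T$-controllable for $A_0$. It contains no node of $S\setminus T$, because those rows of $A_0$ are zero. So $A_0[U_0\setminus T,U_0]=A[U_0\setminus T,U_0]$, and $U_0$ is $T$-controllable for $A$.

For the last claim, take $|U|=c(S)$, let $\alpha_s$ be the increments of $g$ in (\ref{eq:increments}), and put $\alpha_v=0$ outside $S$. For every $S'\subseteq V$,
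\[
\sum_{v\in S'}\alpha_v\leq g(S'\cap S)\leq c(S'\cap S)\leq c(S'),
\]
with equality for $S'=S$. Hence $c$ is the maximum of these additive functions as $S$ varies.
\end{proof}

Keeping the inputs with the largest increments gives a guarantee for insufficient budgets.

\begin{corollary}
If $m$ inputs control the whole network and $k\leq m$, then some $k$ of them control a subnetwork with at least $kn/m$ nodes.
\end{corollary}

\subsection{A Sharp Bound from the Controllable Subspace}
We next determine how small $c$ can be when the controllable subspace has a given codimension.

\begin{theorem}
\label{thm:codim}
Let $R=R(S)$ and $\delta=|R|-d(S)$. Then $R$ is a union of $\delta+1$ sets that are $S$-controllable and can be found in polynomial time. In particular,
\begin{equation}
\label{eq:codim}
c(S)\geq|S|+\frac{|R|-|S|}{\delta+1}.
\end{equation}
For every $\delta$, equality holds in arbitrarily large strongly connected free networks with one input.
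\end{theorem}

\begin{proof}
Take an $S$-independent set $U\subseteq R$ of size $d(S)$. Let $U_0$ be as in Lemma \ref{lem:split}, and put $C=U\setminus U_0$. We construct $S$-accessible sets $K_0=U_0\subset K_1\subset\cdots$ such that $A[C\setminus K_i]$ is nonsingular and no link goes from $K_i$ to $C\setminus K_i$. These properties hold for $K_0$.

If $K_{i-1}\neq R$, some link goes from $K_{i-1}$ to a node $y_i\in R\setminus K_{i-1}$. This node lies in $R\setminus U$. Let $C_i$ consist of the nodes of $C\setminus K_{i-1}$ that are reachable from $y_i$ in $G[(C\setminus K_{i-1})+y_i]$, and put $K_i=(K_{i-1}+y_i)\cup C_i$. Then $K_i$ is $S$-accessible and has no link to $C\setminus K_i$. The nonsingular matrix $A[C\setminus K_{i-1}]$ is block triangular with diagonal blocks $A[C_i]$ and $A[C\setminus K_i]$, so both blocks are nonsingular. Each step uses exactly one node of $R\setminus U$, and hence $K_\delta=R$.

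Let $P_i$ be the node set of a shortest path from $S$ to $y_i$ in $G[K_{i-1}+y_i]$. The set $U_i=S\cup P_i\cup C_i$ is $S$-accessible. Consider the submatrix with rows $(P_i\setminus S)\cup C_i$ and columns $(P_i-y_i)\cup C_i$. It is block triangular because $A[C_i,K_{i-1}]=0$. Its diagonal blocks are $A[C_i]$ and the matrix of Lemma \ref{lem:paths}(ii), so it is nonsingular. Thus $U_i$ is $S$-controllable. The sets $U_0,\ldots,U_\delta$ all contain $S$ and together cover $R$, which proves (\ref{eq:codim}).

For sharpness, take an input $s$, nodes $y_0,\ldots,y_\delta$, and $\delta+1$ disjoint cycles of length $L$. Choose a node $w_i$ on the $i$-th cycle and add links $s\to y_i\to w_i\to s$. An $\{s\}$-independent set contains at most one $y_i$. Hence $d(\{s\})=n-\delta$ and $c(\{s\})=L+2$, where $n=1+(\delta+1)(L+1)$.
\end{proof}

Thus a single uncontrollable dimension can cost almost half of the nodes.

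\section{Controllable Subnetworks in Weakly Reciprocal Networks}
\label{sec:reciprocal}
We now give a condition under which each uncontrollable dimension costs exactly one node. We then use it to select inputs in networks that satisfy the condition after some nodes are deleted.

\subsection{Attaining the Dimension of the Controllable Subspace}
The condition restricts the one-way links that appear when nodes are eliminated.

\begin{definition}
\label{def:wr}
A square matrix $A$ is \emph{weakly reciprocal} if, for every $W$ with $A[W]$ nonsingular (including $W=\emptyset$), every one-way link of $G(A/W)$ starts at a node that has a loop in $G(A/W)$.
\end{definition}

By (\ref{eq:schur}) and the formula for a $2\times2$ determinant, this is equivalent to requiring, for every such $W$ and all $x,y\notin W$, that
\begin{equation}
\label{eq:pivot}
(A/W)_{yx}\neq0\quad\Longrightarrow\quad A[W+x]\mbox{ or }A[W+x+y]\mbox{ is nonsingular.}
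\end{equation}
The property passes to principal submatrices and to Schur complements.

Algorithm \ref{algo:subnetwork} grows a nonsingular principal submatrix outward from the inputs. It then adds the further nodes that the inputs can support.

\begin{algorithm}[ht]
\caption{Largest controllable subnetwork when $A[V\setminus S]$ is weakly reciprocal.}
\label{algo:subnetwork}
\begin{algorithmic}[1]
\Procedure{Largest\_Subnetwork}{$A$, $S$}
\State $R\gets R(S)$, $N\gets R\setminus S$, $W\gets\emptyset$
\While{some $D\subseteq N\setminus W$ with $1\leq|D|\leq2$ makes $A[W\cup D]$ nonsingular and $S\cup W\cup D$ an $S$-accessible set}
\State $W\gets W\cup D$
\EndWhile
\State Extend $W$ to a set $Y\subseteq N$ that indexes a row basis of $A[N,R]$
\State \Return $U=S\cup Y$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:terminal}
Suppose that $A[V\setminus S]$ is weakly reciprocal. When the loop of Algorithm \ref{algo:subnetwork} ends, every node of $N\setminus W$ has an in-neighbor in $S\cup W$, and $\rank A[N]=|W|$.
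\end{lemma}

\begin{proof}
Throughout the loop, $A[W]$ is nonsingular and $S\cup W$ is $S$-accessible. At termination, let $X=N\setminus W$ and $A'=A[N]/W$. Let $X_1$ be the set of nodes of $X$ that have an in-neighbor in $S\cup W$.

Suppose that $X_1\neq X$. Follow a path from $S$ to $X\setminus X_1$ until it first enters that set, by a link $x\to y$. Then $x\in X_1$. The row $A[\{y\},W]$ is zero, so $A'_{yx}=A_{yx}\neq0$. Both $S\cup W\cup\{x\}$ and $S\cup W\cup\{x,y\}$ are $S$-accessible. By (\ref{eq:pivot}), the loop could continue with $D=\{x\}$ or $D=\{x,y\}$, a contradiction.

Hence $X_1=X$, and every set between $S\cup W$ and $R$ is $S$-accessible. Any nonzero entry of $A'$ would now allow the loop to continue, again by (\ref{eq:pivot}). So $A'=0$, and (\ref{eq:schur}) gives $\rank A[N]=|W|$.
\end{proof}

This lemma yields our main result.

\begin{theorem}
\label{thm:main}
If $A[V\setminus S]$ is weakly reciprocal, then
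\[
c(S)=d(S)=r(S),
\]
and Algorithm \ref{algo:subnetwork} returns a largest $S$-controllable set $U$ in polynomial time. Moreover, the states in $U$ generically form a coordinate system on the controllable subspace of the original network.
\end{theorem}

\begin{proof}
The loop runs at most $n$ times and tests $O(n^2)$ sets each time. By Lemma \ref{lem:terminal}, $U$ is $S$-accessible, and the columns indexed by $W$ span the column space of $A[N]$. The columns indexed by $S\cup W$ therefore span the column space of $A[N,R]$, and the same linear relations hold in $A[Y,R]$. Since $S\cup W\subseteq U$,
\[
\rank A[Y,U]=\rank A[Y,R]=|Y|.
\]
Thus $U$ is $S$-controllable. Its size is $|S|+\rank A[N,R]=r(S)$, so equality holds throughout (\ref{eq:chain}).

The controllable subspace is supported on $R$ and lies in the column space of $F[R]^{-1}(A[R]\,|\,B_S)$, where $B_S$ is restricted to the rows in $R$. This matrix has rank $r(S)=d(S)$, so the two spaces coincide. Its rows in $U$ form a row basis, which proves the last claim.
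\end{proof}

No assumption is made on the links into or out of $S$. When the whole matrix is weakly reciprocal, we recover the structure proposed in \cite{clark2014input}.

\begin{corollary}
\label{cor:matroid}
If $A$ is weakly reciprocal, then $c$ is monotone and submodular. If $G$ is also strongly connected, then $c(S)=\rank(A\,|\,B_S)$ for all nonempty $S$, and
\[
\max_{|S|\leq k}c(S)=\min\{n,\ \rank A+k\}\qquad\mbox{for all $k\geq1$.}
\]
\end{corollary}

\begin{proof}
The first claim follows from $c=d$ and Lemma \ref{lem:dimension}. Under strong connectivity, $R(S)=V$ for nonempty $S$, so $r(S)=\rank(A\,|\,B_S)$. Some unit vector increases this rank whenever it is below $n$.
\end{proof}

These results extend to descriptor systems in which $t_v=0$ on a set $V_0$ of algebraic nodes with $A[V_0]$ nonsingular, provided that only the other nodes are actuated, deleted, and counted. Eliminating $V_0$ gives (\ref{eq:system}) with matrix $A/V_0$, which is weakly reciprocal whenever $A$ is.

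\subsection{Input Selection for the Performance-Controllability Trade-Off}
Let $f$ be a nonnegative monotone submodular performance metric, given by a value oracle, and let $\eta\geq0$ and $1\leq k\leq n$. The trade-off problem of \cite[Section 4.3]{clark2014input} is
\begin{equation}
\label{eq:tradeoff}
\begin{array}{ll}
\mbox{maximize} & f(S)+\eta\,c(S)\\
\mbox{s.t.} & |S|\leq k.
\end{array}
\end{equation}
We denote its value by OPT. By Lemma \ref{lem:counter}, the usual analysis of the greedy algorithm does not apply. Our approach is to make the nodes that violate weak reciprocity into temporary inputs, and then to return to the budget using Theorem \ref{thm:xos}.

\begin{theorem}
\label{thm:tradeoff}
Suppose that a set $Z$ of $\tau$ nodes is given such that $A[V\setminus Z]$ is weakly reciprocal. In polynomial time, one can find a set $S$ with $|S|\leq k$ and an $S$-controllable set $U$ such that
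\[
f(S)+\eta|U|\geq\left(1-\frac1e\right)\frac{k}{k+\tau}\,\mathrm{OPT}.
\]
If $f=0$ and $G$ is strongly connected, the factor $1-1/e$ can be omitted.
\end{theorem}

\begin{proof}
The function $h(S)=f(S\cup Z)+\eta\,d(S\cup Z)$ is nonnegative, monotone, and submodular, and $h\geq f+\eta c$. The greedy algorithm finds $S_1$ with $|S_1|\leq k$ and $h(S_1)\geq(1-1/e)\max_{|S|\leq k}h(S)$ \cite{nemhauser1978}. Hence $h(S_1)\geq(1-1/e)\,\mathrm{OPT}$.

Put $S_2=S_1\cup Z$. The matrix $A[V\setminus S_2]$ is weakly reciprocal, so Theorem \ref{thm:main} provides an $S_2$-controllable set of size $d(S_2)$. Let $g$ be the function that Theorem \ref{thm:xos} associates with this set. Then $\phi=f+\eta g$ is nonnegative, monotone, and submodular on the subsets of $S_2$, and $\phi(S_2)=h(S_1)$.

Let $S$ consist of the $\min\{k,|S_2|\}$ elements of $S_2$ with the largest increments of $\phi$. Since $|S_2|\leq k+\tau$, (\ref{eq:increments}) gives $\phi(S)\geq\frac{k}{k+\tau}\phi(S_2)$. Theorem \ref{thm:xos} supplies an $S$-controllable set $U$ with $|U|\geq g(S)$, as required.

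If $f=0$ and $G$ is strongly connected, Theorem \ref{thm:main} gives $h(S)=\eta\rank(A\,|\,B_{S\cup Z})$ for nonempty $S$. We maximize this exactly by adding unit vectors that increase the rank.
\end{proof}

\section{Special Cases of Weak Reciprocity}
\label{sec:cases}
Definition \ref{def:wr} involves all Schur complements. In this section, we verify it for three families in which it can be read directly from the model.

\subsection{Symmetric and Skew-Symmetric Couplings}
We begin with couplings in which no one-way link can arise.

\begin{lemma}
The matrix $A$ is weakly reciprocal if $A^T=\pm A$. The same holds for a mixed matrix $A=Q_A+T_A$ in which $Q_A^T=\pm Q_A$ and $T_A$ has a symmetric zero pattern.
\end{lemma}

\begin{proof}
In both cases, $\pm A^T$ is obtained from $A$ by at most permuting the parameters and changing their signs. Hence $\rank A[I,J]=\rank A[J,I]$ for all $I,J$. By (\ref{eq:schur}), no Schur complement has a one-way link.
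\end{proof}

\subsection{Passive and Compartmental Networks}
The next two classes may contain many one-way links.

\begin{lemma}
\label{lem:passive}
The matrix $A$ is weakly reciprocal if, on a nonempty open set of values of its parameters (if it has any), either (i) $A+A^T$ is negative semidefinite, or (ii) $|A_{xx}|\geq\sum_{y\neq x}|A_{yx}|$ for every $x$.
\end{lemma}

\begin{proof}
Fix a point of the open set at which no nonzero minor of $A$ vanishes. By (\ref{eq:schur}), it suffices to treat the resulting real matrix. Let $A[W]$ be nonsingular, $X=V\setminus W$, and $A'=A/W$.

In case (i), extend $\mathbf{v}\in\mathbb{R}^X$ to $\hat{\mathbf{v}}\in\mathbb{R}^V$ by $\hat{\mathbf{v}}_W=-A[W]^{-1}A[W,X]\mathbf{v}$. Then $\mathbf{v}^TA'\mathbf{v}=\hat{\mathbf{v}}^TA\hat{\mathbf{v}}\leq0$. If $A'_{xx}=0$, row $x$ of the semidefinite matrix $A'+(A')^T$ therefore vanishes. So $A'_{xy}=-A'_{yx}$ for all $y$, and no one-way link starts at $x$.

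In case (ii), each $w\in W$ has $A_{ww}\neq0$, since otherwise its column is zero. Eliminating $w$ preserves (ii), because for $x\neq w$,
\[
\sum_{y\neq x,w}\left|A_{yx}-\frac{A_{yw}A_{wx}}{A_{ww}}\right|
\leq|A_{xx}|-|A_{wx}|+|A_{wx}|\frac{|A_{ww}|-|A_{xw}|}{|A_{ww}|}
\leq\left|A_{xx}-\frac{A_{xw}A_{wx}}{A_{ww}}\right|.
\]
By induction, $A'$ satisfies (ii). A node without a loop in $G(A')$ then has no outgoing link.
\end{proof}

Condition (ii) holds for compartmental systems, in which material moves between nodes or leaves the network. Condition (i) holds for passive systems with stored energy $\frac12\mathbf{x}^TF\mathbf{x}$.

As an example, consider a passive RLC circuit with no loop of capacitors and no cutset of inductors. Its $n$ states are the capacitor voltages and inductor currents. An input is a current source across a capacitor or a voltage source in series with an inductor. Deleting a node means shorting a capacitor or opening an inductor. By Theorem \ref{thm:main}, for any fixed positive resistances and almost all capacitances and inductances, $n-d(S)$ such operations make the circuit controllable, and fewer do not.

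\subsection{Networks of Free Parameters}
For free networks, only the original graph needs to be checked.

\begin{lemma}
\label{lem:free}
A free network is weakly reciprocal if and only if every one-way link of $G$ starts at a node with a loop.
\end{lemma}

\begin{proof}
Necessity is the case $W=\emptyset$. For sufficiency, we verify (\ref{eq:pivot}), which is immediate if $x=y$. If $x\neq y$ and $(A/W)_{yx}\neq0$, then $A[W+y,W+x]$ is nonsingular. A nonzero term of its determinant partitions $W+x+y$ into a path from $x$ to $y$ and some cycles.

Scan the path from $x$. At the first uncovered node $v\neq y$, use the loop at $v$ if there is one. Otherwise, the link from $v$ to its successor is two-way, and we cover both nodes by a cycle of length two. This process covers the whole path, except possibly $y$. Hence $W+x$ or $W+x+y$ can be partitioned into cycles, and its matrix is nonsingular.
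\end{proof}

Theorem \ref{thm:tradeoff} therefore applies to every free network, with $Z$ the set of nodes that have an outgoing one-way link and no loop.

\section{Complexity Without Weak Reciprocity}
\label{sec:hard}
There are four types of one-way links, according to whether the initial and terminal nodes have loops. Lemma \ref{lem:free} permits the two types with a loop at the initial node, together with all two-way links. We now show that neither remaining type can be added.

\begin{theorem}
\label{thm:hard}
Fix $0<\epsilon<1/2$. Given a strongly connected free network and a node $s$ with $d(\{s\})\geq(1-\epsilon)n$, it is NP-hard to distinguish between
\begin{enumerate}
\item[(a)] $c(\{s\})\geq(1-\epsilon)n$, and
\item[(b)] $c(S)\leq n^{\epsilon}|S|$ for every input set $S$.
\end{enumerate}
This holds for (I) networks with no loops, and also for (II) networks in which every one-way link ends at a node with a loop.
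\end{theorem}

\begin{proof}
Given a directed graph without loops and distinct nodes $p_1,q_1,p_2,q_2$, it is NP-complete to decide whether there are node-disjoint paths from $p_1$ to $q_1$ and from $p_2$ to $q_2$ \cite{fortune1980}. Add nodes $a,b,b'$ and links
\[
a\to p_1,\qquad q_1\to b\to p_2,\qquad q_2\to b'\to a.
\]
Let $H$ be the strongly connected component of $a$. We may assume that $H$ contains $b$ and $b'$, since otherwise the answer is negative. In a positive instance, $H$ has a cycle through $a$, $b$, and $b'$. In a negative instance, no path of $H$ starting at $a$ contains both $b$ and $b'$. Indeed, such a path would have to end at $b'$, and would contain the two required paths.

We form a \emph{block} as follows. Replace each link $u\to v$ of $H$ by $u\to m_{uv}\to v$, where $m_{uv}$ is a new node, and let $h$ be the number of nodes after this step. Add a disjoint cycle of length $L=\lceil h/\epsilon\rceil$. Choose a node of this cycle as the \emph{entry}, and link it to $a$. For class (II), also add the links $m_{uv}\to u$, and put a loop at every node other than the $m_{uv}$. A block has $\beta=h+L$ nodes.

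Place a block at each vertex of a complete binary tree with $\ell$ levels. Link $b$ and $b'$ in each internal block to the entries of its left and right children, respectively. Let $s$ be the entry of the root, and link $b$ in each leaf block to $s$. The network is strongly connected, belongs to the required class, and has $n=(2^\ell-1)\beta$ nodes. Choose the least $\ell\geq1$ with $4\ell\beta\leq n^\epsilon$. Then $\ell=O(\log\beta)$ for fixed $\epsilon$, so the construction is polynomial. The added cycles together form an $\{s\}$-independent set of size $nL/\beta\geq(1-\epsilon)n$, which proves the bound on $d(\{s\})$.

In a positive instance, include in each block the added cycle and the subdivided cycle through $a,b,b'$. The resulting set is $\{s\}$-accessible and is partitioned into cycles. Hence (a) holds.

In a negative instance, let $S\neq\emptyset$ and let $U$ be $S$-controllable. Call a block \emph{active} if it meets $U$ and contains no input. The only in-neighbor of $m_{uv}$ is $u$. In an active block, $U$ therefore contains at most one node $m_{uv}$ for each $u$.

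Consider a path in $G[U]$ from $S$ to the node $b$ or $b'$ of an active block. It enters the block once, through the entry, and proceeds to $a$. It then moves in steps $u\to m_{uv}\to v$, since returning from $m_{uv}$ to $u$ would repeat a node. Each step is determined by $u$. If both $b$ and $b'$ were in $U$, one of the two resulting paths from $a$ in $H$ would extend the other, and so would contain both nodes. Thus $U$ contains at most one of $b,b'$ in each active block.

An active block other than the root must be entered from the corresponding node $b$ or $b'$ of its parent, and that node must lie in $U$. Hence each active block has at most one active child. The active blocks form descending chains, each starting at the root or at a child of a block that contains an input. It follows that $U$ meets at most $|S|+(2|S|+1)\ell\leq4\ell|S|$ blocks. Therefore $|U|\leq4\ell\beta|S|\leq n^\epsilon|S|$, and (b) holds.
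\end{proof}

Unless $\mathrm{P}=\mathrm{NP}$, neither $c(S)$ nor the value of (\ref{eq:tradeoff}) can therefore be approximated within $O(n^{1-\epsilon})$ in polynomial time, for any $\epsilon>0$, even with $f=0$ and one input. Since $\delta,\tau\leq n$, the approximation factors $1+\delta$ and $1+\tau/k$ given by Theorems \ref{thm:codim} and \ref{thm:tradeoff} cannot in general be replaced by their $(1-\epsilon)$-th powers.

Our last result shows that exact computation is hard as soon as one dimension is missing.

\begin{theorem}
\label{thm:hyperplane}
Computing $c(\{s\})$ is NP-hard for strongly connected free networks with $d(\{s\})=n-1$.
\end{theorem}

\begin{proof}
Take a formula in conjunctive normal form with $\nu\geq1$ variables and nonempty clauses. For each literal $\lambda$, create nodes $p_\lambda,q_\lambda$ with links in both directions. For each clause, create a node with a loop and with links from the nodes $q_\lambda$ of its literals. Add nodes $s,y,y'$ and a cycle of length $\nu+1$. Link $s$ to $y$ and $y'$, link $y'$ to a node of the cycle, and link every node other than $s$ to $s$. Finally, let $L_i$ consist of the two nodes $p_\lambda$ of the $i$-th variable, put $L_0=L_{\nu+1}=\{y\}$, and add all links from $L_i$ to $L_{i+1}$ for $0\leq i\leq\nu$. The network is strongly connected, and $V-y$ is $\{s\}$-independent.

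Suppose that an $\{s\}$-independent set $U$ contains $y$ and $y'$, and assign distinct in-neighbors in $U$ to the nodes of $U-s$. The node $y'$ must receive $s$, so $y$ receives some $p_\lambda\in L_\nu$. Then $q_\lambda\notin U$, because $p_\lambda$ is its only in-neighbor. Hence $p_\lambda$ receives a node of $L_{\nu-1}$. Continuing in this way shows that $U$ omits at least one $q_\lambda$ for each variable. In particular $U\neq V$, so $d(\{s\})=n-1$.

A controllable set of size at least $n-\nu$ must contain $y$ and $y'$, since otherwise more than $\nu$ nodes are inaccessible. It therefore omits exactly one $q_\lambda$ for each variable and nothing else. Accessibility of the clause nodes implies that the retained literals satisfy the formula.

Conversely, given a satisfying assignment, delete $q_\lambda$ for each false literal. The remaining set is accessible. The node $y$ and the nodes $p_\lambda$ of the false literals form a cycle, so this set is partitioned into the link $s\to y'$ and cycles. Thus $c(\{s\})\geq n-\nu$ if and only if the formula is satisfiable.
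\end{proof}

\section{Conclusions}
\label{sec:conclusion}
We compared the largest controllable subnetwork with the controllable subspace in linear networks with free time scales. The size of the former equals the dimension of the latter under weak reciprocity, which covers symmetric, passive, and compartmental systems. In arbitrary networks, the GCI is fractionally subadditive and obeys a sharp codimension bound, but it need not be submodular and is hard to approximate. These results give an input selection guarantee that depends on the number of nodes deleted to reach weak reciprocity.

We have not determined whether the GCI can be computed exactly in polynomial time for each fixed $\tau$, or whether the approximation factor $1+\delta$ is optimal for each fixed $\delta$. Descriptor systems with nondiagonal $F$ or with higher index are also not covered.

\section{Appendix}
It remains to establish the weighted dimension formula.

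\begin{proof}[Proof of Lemma \ref{lem:dimension}]
Let $\mathbb{L}=\mathbb{K}(t_1,\ldots,t_n)$, and define
\[
P=\diag(t_vz^{\omega_v})-A,\qquad M=\mathbb{L}[z]^V/P\,\mathbb{L}[z]^V.
\]
The module $M$ has dimension $\deg\det P=\omega(V)$ over $\mathbb{L}$. Let $M_S$ be the submodule generated by the vectors $\mathbf{e}_s$, $s\in S$. Since $M_S$ is the sum of the subspaces $M_{\{s\}}$, its dimension is monotone and submodular in $S$. For unit weights, $M$ is $\mathbb{L}^V$ with $z$ acting as $AF^{-1}$, and $M_S$ is the image of the controllable subspace under $F$. It therefore suffices to prove that $\dim M_S=d_\omega(S)$ and to give the algorithm.

With $R=R(S)$, we have $P[V\setminus R,R]=0$, and $P[V\setminus R]$ is nonsingular. The module defined by $P[R]$ thus embeds in $M$, and it contains $M_S$. So we may assume that $R=V$. Put $N=V\setminus S$, which we may assume is nonempty. The quotient $M/M_S$ is the cokernel of $P[N,V]$. By the Smith normal form, its dimension is the degree in $z$ of the greatest common divisor $\gamma$ of the maximal minors of $P[N,V]$. By Gauss's lemma, we may compute $\gamma$ in $\mathbb{K}[t_1,\ldots,t_n,z]$. For $|J|=|N|$,
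\begin{equation}
\label{eq:expansion}
\det P[N,J]=\sum_{D\subseteq N\cap J}\pm\Bigl(\prod_{v\in D}t_v\Bigr)z^{\omega(D)}\det A[N\setminus D,J\setminus D],
\end{equation}
and terms with different $D$ cannot cancel.

For $v\in N$, take a shortest path from $S$ to $v$, and let $s$ be its first node. Put $J=N+s-v$. By Lemma \ref{lem:paths}(ii), the term of (\ref{eq:expansion}) in which $D$ consists of the nodes of $N$ off the path is nonzero. This minor is therefore nonzero, and it does not involve $t_v$. No minor involves $t_s$ for $s\in S$. Hence $\gamma\in\mathbb{K}[z]$.

A polynomial in $z$ divides (\ref{eq:expansion}) exactly when it divides each term. Thus, up to a constant, $\gamma=z^\mu$, where $\mu$ is the least weight of a set $D\subseteq N$ for which $A[N\setminus D,V\setminus D]$ has full row rank. This condition says that $V\setminus D$ is $S$-independent. Consequently,
\[
\dim M_S=\omega(V)-\mu=d_\omega(S).
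\]

To find $D$, consider the column bases of $(A[N,V]\,|\,I_N)$ that contain, for each $v\in N$, at most one of the two columns indexed by $v$. The sets of identity columns in these bases are exactly the feasible sets $D$. Give identity column $v$ cost $\omega_v$, and give the other columns cost zero. A basis of minimum cost is found in polynomial time by weighted intersection of a linear matroid and a partition matroid \cite[Ch.~41]{schrijver2003}. Each independence test requires only the rank of a submatrix of $A$.
\end{proof}

\end{document}
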